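# Random Departures Stabilize Open Multi-agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In an open multi-agent bandit, agents with different rewards come and go, and the learner tracks the arm that is best for the current population. Known upper and lower bounds charge every arrival its full pre-training error. We determine how much of this charge can be removed when agents arrive at Poisson rate $\lambda$ and have independent lifetimes of order $L$. For every lifetime law with nondecreasing average hazard, we identify an explicit number $\theta\le 1$. It is the largest fraction of rounds in which an adversary who chooses all rewards, at polynomial precision, can make the optimal arm switch. With $K$ arms and no pre-training, the minimax regret per round is $\sqrt{K\lambda}+\theta\lambda$. Both characterizations hold up to logarithmic factors. Geometric lifetimes give $\theta\asymp\min\{1,K\sqrt{\lambda/L}\}$, so the charge for arrivals disappears from the rate once $L\ge K\lambda^2$. This gain requires parallel exploration: if all agents must pull a common arm, the regret per round is $\Omega(K\lambda)$.

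## 1 Introduction

In a cooperative multi-armed bandit, several agents share their observations in order to find the arm with the largest total reward. Open systems let the set of agents change. Rosenski et al. (2016) allow players to enter and leave in a collision model, and Xu and Klabjan (2026) study homogeneous agents under Poisson dynamics. Xu (2026) introduces the heterogeneous problem considered here. Each agent enters with estimates of its own mean rewards, whose accuracy is its *pre-training error*, and any arrival or departure may change the optimal arm.

The regret bound of Xu (2026, Theorem 1) contains the sum of the pre-training errors of all arrivals. Theorem 2 of that paper shows that this term is needed on some instances, whose agents stay for a single round. The minimax rate for a large population with random turnover is left open. That paper also proposes parallel exploration in a kernel model, but assesses its benefit only by comparing two upper bounds.

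Random turnover matters because a newcomer can change the optimal arm only near a tie, and ties are hard to maintain among agents who leave unpredictably. Existing bounds in terms of best-arm switches take their number as given, both for one agent (Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023) and for a fixed heterogeneous population (Peng, 2026). In online learning, randomly deleting past data is known to stabilize a leader (van Erven et al., 2014). The closest analysis is that of Li and Tewari (2018). They apply the Littlewood–Offord inequality at several scales to each pair of actions and obtain a bound quadratic in $K$. In an open system the deletions are outside the learner's control, they rarely affect recent arrivals, and they cause switches of their own. We ask:

> *How much of the cost of new agents survives when departures are random?*

**Main Contributions.** We first show that random departures force stability without any gap or distributional assumption on the mean rewards. The worst-case number of switches is $\widetilde\Theta(\theta T)$ (Theorem 1). The linear dependence of $\theta$ on $K$ comes from a covering argument on the arms, combined with a biased version of the Littlewood–Offord theorem for polytopes (Kane, 2014; O'Donnell et al., 2019).

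We then give a policy that ignores entry estimates and pays the linear cost of arrivals only once per switch (Theorem 2). Lower bounds (Theorem 3) show that the resulting rate $T(\sqrt{K\lambda}+\theta\lambda)$ is minimax optimal without pre-training, up to logarithms (Theorem 4). The bound of Xu (2026) in this setting is $\widetilde O(T\lambda\sqrt{KL})$. Finally, policies with coordinated actions can be worse than optimal by a factor $\widetilde\Omega(\sqrt{K\lambda})$.

## 2 Problem Formulation

There are $K\ge2$ arms and $T$ rounds, and the system starts empty. The numbers of arrivals in different rounds are independent $\mathrm{Poisson}(\lambda)$ variables, with $\lambda\ge1$. Agents are numbered in order of arrival. Agent $m$ arrives in round $t_m$ and belongs to the active set $\mathcal M_t$ for $t_m\le t<t_m+\ell_m$. The lifetimes $\ell_m$ are independent copies of a positive integer variable $\ell$, and are independent of the arrivals. We write $M_t=|\mathcal M_t|$.

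An *instance* assigns to each agent $m$ and arm $i$ a reward distribution on $[0,1]$, with mean $\mu_m^i$, and an entry estimate of that mean. The assignment is arbitrary and may depend on all arrival counts, but not on the lifetimes. The instance has *pre-training error at most $P$*, where $0<P\le 1$, if every entry estimate is within $P$ of its mean. The case $P=1$ means no pre-training.

In round $t$ the policy sees $\mathcal M_t$, the entry estimates of its members, and all past observations. It chooses an arm $a_m(t)$ for each active agent, who receives an independent reward $r_m(t)$. A policy is *coordinated* if all agents pull the same arm in each round.

**Lifetime scales.** Let $H(a)=-\ln\mathbb P(\ell>a)\in[0,\infty]$ be the cumulative hazard.

**Assumption 1.** The average hazard $H(a)/a$ is nondecreasing on the positive integers.

This covers geometric lifetimes, fixed lifetimes, and every law with nondecreasing hazard rate. Define
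$$
L=\min\{a:H(a)\ge1\},\qquad b=\min\big(\{a:aH(a)\ge\lambda\}\cup\{L\}\big),\qquad \theta=\min\Big\{1,\frac{Kb}{L}\Big\}.
$$

*Remark.* The scale $b$ has a simple interpretation. Of the agents who arrived in the last $a<L$ rounds, roughly $\lambda aH(a)$ have left. Their departures can perturb a sum of rewards by about $\sqrt{\lambda aH(a)}$. At $a=b$ this equals the effect $\lambda$ of one round of arrivals.

Throughout, Assumption 1 holds and $\max\{K,L_0\}\le L\le T$, where $L_0$ is a large absolute constant. The letters $c$ and $C$ denote positive absolute constants, and $\Lambda=\ln(K\lambda T)$.

**Objective.** Following Xu (2026), let $V_t(i)=\sum_{m\in\mathcal M_t}\mu_m^i$. Let $i_t^\star$ be its smallest maximizer, and let $S_t=\mathbf 1\{i_t^\star=i_{t-1}^\star\}$ be the stability indicator. With gaps $g_t(i)=V_t(i_t^\star)-V_t(i)$, the global dynamic regret is
$$
R_T=\sum_{t=1}^T\frac1{M_t}\sum_{m\in\mathcal M_t}g_t(a_m(t)),
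$$
where empty rounds contribute zero. Let $\mathfrak R(P)$ be the minimax value of $\mathbb E R_T$ over instances with pre-training error at most $P$. Let $\mathfrak R^{\rm co}(P)$ be the same value for coordinated policies.

## 3 Methodology

The policy takes a bound $B\ge1$ on the numbers of arrivals and of departures per round. Set $\iota=6\ln(2KBT)$ and $\varepsilon=1/(8BT)$. In round $t$, every active agent draws its arm independently from a common distribution $p_t$, with $p_1$ uniform.

### 3.1 Estimation by Age

After round $t$, for $0\le k\le\log_2t$, form the group
$$
\mathcal G_{t,k}=\{m\in\mathcal M_t:2^k\le t-t_m+1<2^{k+1}\}.
$$
It has at most $B2^k$ members, all of whom were active in each of the last $2^k$ rounds. Let
$$
n_{t,k}(i)=\sum_{s=t-2^k+1}^tp_s(i),\qquad Y_{t,k}(i)=\sum_{s=t-2^k+1}^t\ \sum_{m\in\mathcal G_{t,k}}r_m(s)\mathbf 1\{a_m(s)=i\}.
$$
The confidence width and the upper confidence bound for $V_t(i)$ are
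$$
w_t(i)=3\sum_k\sqrt{\frac{B2^k\iota}{n_{t,k}(i)}},\qquad U_t(i)=\sum_k\min\Big\{\frac{Y_{t,k}(i)}{n_{t,k}(i)},B2^k\Big\}+w_t(i).\tag{1}
$$

### 3.2 Parallel Exploration

Let $\psi(x)=\max\{-1,\min\{1,x\}\}$. By continuity, there is a smallest level $z_t$ such that
$$
\sum_ip_t(i)\,\psi\Big(\frac{U_t(i)-z_t}{B}\Big)=0.\tag{2}
$$
The policy moves probability toward the arms above this level:
$$
q_t(i)=p_t(i)\Big[1+\psi\Big(\frac{U_t(i)-z_t}{B}\Big)\Big],\qquad p_{t+1}(i)=(1-\varepsilon)q_t(i)+\frac\varepsilon K.\tag{3}
$$
Equation (2) makes $q_t$ a probability vector. The level is a location estimate in the sense of Huber (1964), and the mixing step follows Herbster and Warmuth (1998).

## 4 Theoretical Analyses

### 4.1 Stability under Random Departures

**Theorem 1.**

(a) *If all means are multiples of $\eta\in(0,1]$, then*
$$
\mathbb E\sum_{t=2}^T(1-S_t)\le C\,\theta T\,\ln^5(K\lambda T/\eta).
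$$

(b) *For some instance whose means are multiples of $1/64$, this expectation is at least $c\,\theta T/\ln(\lambda L)$.*

Some dependence on $\eta$ is necessary. Take $K=2$, give the first arrival of round $t$ the mean difference $(-3)^{t-T}$, and make all other agents indifferent. Then a switch occurs whenever two consecutive rounds have arrivals. Our regret bounds need no assumption on precision, because the next result allows an approximately optimal comparator.

### 4.2 Regret in Terms of Switches

**Theorem 2.** *Fix any schedule that starts empty and has at most $B$ arrivals and $B$ departures per round. Suppose some arm sequence $(j_t)$ satisfies $g_t(j_t)\le1$ for all $t$ and changes $\mathsf S$ times. Then the policy of Section 3, which does not know $\mathsf S$, satisfies*
$$
\mathbb ER_T\le C\iota^4\,T\sqrt{KB}+C\iota^2B(\mathsf S+1).
$$

The population size does not appear, although a single round can cost as much as $M_t$. The cost of a switch depends on $K$ only logarithmically.

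### 4.3 Lower Bounds and the Minimax Rate

**Theorem 3.** *For every $P\in(0,1]$:*

(a) $\mathfrak R(P)\ge c\,T\min\{\lambda LP,\sqrt{K\lambda}\}$;

(b) $\mathfrak R(P)\ge c\,\theta\lambda PT/\ln(\lambda L)$;

(c) $\mathfrak R^{\rm co}(P)\ge c\,K\lambda PT$.

Part (a) adapts the classical argument of Auer et al. (2002). Part (b) hides a random sign in each group of newcomers, as in Xu (2026), and cancels it with the next group. Departures spoil the cancellation after about $b$ rounds, so the construction then moves to a fresh arm. This explains the product $Kb$ in $\theta$.

**Theorem 4.** *For every $P\in(0,1]$,*
$$
\frac c\Lambda\min\{\lambda LP,\ \sqrt{K\lambda}+\theta\lambda P\}\ \le\ \frac{\mathfrak R(P)}T\ \le\ C\Lambda^8\min\{\lambda LP,\ \sqrt{K\lambda}+\theta\lambda\}.
$$
*In particular,*
$$
\mathfrak R(1)=\widetilde\Theta\big(T(\sqrt{K\lambda}+\theta\lambda)\big).
$$
*If $\theta=O(\sqrt{K/\lambda})$, then $\mathfrak R(P)=\widetilde\Theta(T\min\{\lambda LP,\sqrt{K\lambda}\})$ for every $P$.*

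The following table evaluates $\theta$ for three lifetime laws.

| Lifetime law | $H(a)$ | Order of $\theta$ |
|---|---|---|
| Geometric | $a/L$ | $\min\{1,K(\lambda/L)^{1/2}\}$ |
| Weibull, shape $\kappa\ge1$ | $(a/L)^\kappa$ | $\min\{1,K(\lambda/L)^{1/(\kappa+1)}\}$ |
| Fixed | $0$ for $a<L$, then $\infty$ | $1$ |

For geometric lifetimes and $\lambda\ge K$, there are three regimes. Up to logarithms,
$$
\frac{\mathfrak R(1)}T\asymp\begin{cases}\lambda,&L\le K^2\lambda,\\ K\lambda^{3/2}/\sqrt L,&K^2\lambda\le L\le K\lambda^2,\\ \sqrt{K\lambda},&L\ge K\lambda^2.\end{cases}
$$
Thus the total regret falls as lifetimes, and hence the population, grow. In the last regime, pre-training does not improve the rate until its error is below $\sqrt{K/\lambda}\,/L$. With fixed lifetimes the rate stays at $\lambda$ for every $L$, so the gain comes from the randomness of departures.

**Coordinated versus Parallel.** Theorem 3(c) holds for every lifetime law that we consider. In the last regime above, every coordinated policy is therefore suboptimal by a factor $\widetilde\Omega(\sqrt{K\lambda})$. This includes Agent-Wise Global-UCB of Xu (2026).

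### 4.4 Computational Complexity

If prefix sums of the rewards and of $p_t$ are stored, evaluating (1) takes $O(KM_t+K\log T)$ operations. Equation (2) is piecewise linear with $2K$ breakpoints, and can be solved in $O(K\log K)$ operations.

## 5 Conclusions

Without pre-training, random departures reduce the linear cost of arrivals by the factor $\theta$, and no policy can reduce it further, up to logarithms. The same factor is the worst-case frequency of switches of the optimal arm.

Two cases remain unresolved. When $P$ is small and $\theta\gg\sqrt{K/\lambda}$, the bounds of Theorem 4 can differ by a further factor of up to $1/P$. We also do not treat lifetime laws that violate Assumption 1.

## A Appendix

### A.1 Pseudo code

**Input:** $K,T,B$. Set $p_1(i)=1/K$. For $t=1,\dots,T$:

1. Each $m\in\mathcal M_t$ independently draws $a_m(t)\sim p_t$ and observes $r_m(t)$.
2. Compute $U_t$ by (1).
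3. Solve (2) for $z_t$, and compute $p_{t+1}$ by (3).

### A.2 Facts about the Population

By Assumption 1, $\mathbb P(\ell>a)>1/e$ for $a<L$ and $\mathbb P(\ell>a)\le e^{-a/L}$ for $a\ge L$. Hence
$$
\mathbb E\,|\{m\in\mathcal M_t:t-t_m\ge a\}|\le2\lambda Le^{-a/L}\quad(a\ge L),\qquad \mathbb EM_t\le2\lambda L.\tag{4}
$$
If $b<L$, then $1\le bH(b)\le b^2H(L-1)/(L-1)<b^2/(L-1)$. Thus $b\ge\sqrt{L-1}$ in all cases.

The numbers of arrivals and of departures in a round are Poisson with mean at most $\lambda$. Except in the proof of Theorem 2, we take
$$
B=\lceil2\lambda+8\ln(2\lambda T)\rceil\le C\lambda\Lambda.
$$
Each count exceeds $B$ with probability at most $e^{(e-1)\lambda-B}$. Therefore
$$
\mathbb P(\text{some count exceeds }B)\le2T(2\lambda T)^{-8}.\tag{5}
$$

### A.3 Proof of Results

#### A.3.1 Proof of Theorem 1(a)

The first lemma is a version, for unequal biases, of the polytope inequality of O'Donnell et al. (2019). The upper bound on influences in its proof is the argument of Kane (2014).

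**Lemma 5.** *Let $\xi_m\sim\mathrm{Bernoulli}(\pi_m)$ be finitely many independent variables with $0<\pi_m<1$, and let $W=\sum_m1/(\pi_m(1-\pi_m))$. Let $f$ be the minimum of at most $K$ affine functions $f_j(\xi)=a_{j0}+\sum_ma_{jm}\xi_m$. If $\sum_m\min\{1,|a_{jm}|\}\ge\rho>0$ for every $j$, then*
$$
\mathbb P(0\le f(\xi)\le1)\le\frac{9\sqrt{W\ln(2K)}}\rho.
$$

*Proof.* Put $\zeta_m=(\xi_m-\pi_m)/(\pi_m(1-\pi_m))$ and $Q=\sqrt{8W\ln(2K)}$. Then $\sum_m\mathbb E\zeta_m^2=W$. Let $X_m$ be independent centered vectors of dimension at most $K$ with $\|X_m\|_\infty\le|\zeta_m|$. Symmetrization and the maximal inequality for Rademacher sums give
$$
\mathbb E\Big\|\sum_mX_m\Big\|_\infty\le2\,\mathbb E\sqrt{2\ln(2K)\textstyle\sum_m\zeta_m^2}\le Q.\tag{6}
$$

For real $y$, let $F_y=\{f\ge y\}$. Let $I_m(y)$ be the probability that flipping $\xi_m$ changes membership in $F_y$. Let $J(\xi)$ be the first $j$ with $f_j(\xi)<y$, and set $\sigma_m(\xi)=-\operatorname{sign}a_{J(\xi)m}$. On $F_y$, set $J=\infty$ and $\sigma_m=0$.

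Write $\xi^0,\xi^1$ for $\xi$ with coordinate $m$ set to $0,1$. We claim that
$$
\sigma_m(\xi^1)-\sigma_m(\xi^0)\ge|\mathbf 1_{F_y}(\xi^1)-\mathbf 1_{F_y}(\xi^0)|.
$$
If $J(\xi^1)=J(\xi^0)$, both sides vanish. If $j=J(\xi^1)<J(\xi^0)$, then $f_j(\xi^1)<y\le f_j(\xi^0)$, so $\sigma_m(\xi^1)=1$. The left side is then nonnegative, and it equals $1$ when $\xi^0\in F_y$. The remaining case is symmetric.

The left side has expectation $\mathbb E[\zeta_m\sigma_m(\xi)]$. Summing over $m$ and using (6),
$$
\sum_mI_m(y)\le\mathbb E\max_j\Big|\sum_m\zeta_m\operatorname{sign}a_{jm}\Big|\le Q.\tag{7}
$$

For the other direction, write $\pi_m(x)=\mathbb P(\xi_m=x)$. Then
$$
I_m(y)=\mathbb E\,\frac{\mathbf 1\{\xi\in F_y,\text{ and flipping }\xi_m\text{ leaves }F_y\}}{\pi_m(\xi_m)}.
$$
Let $x_{jm}=\mathbf 1\{a_{jm}>0\}$ and
$$
D_j=\sum_m\min\{1,|a_{jm}|\}\frac{\mathbf 1\{\xi_m=x_{jm}\}}{\pi_m(x_{jm})}.
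$$
We have $\mathbb ED_j\ge\rho$, and (6) gives $\mathbb E\max_j|D_j-\mathbb ED_j|\le Q$.

Suppose $f(\xi)=f_j(\xi)\in[0,1]$ and $\xi_m=x_{jm}$. Flipping $\xi_m$ lowers $f_j$ by $|a_{jm}|$. It therefore moves $\xi$ out of $F_y$ for a set of $y\in[-1,1]$ of length at least $\min\{1,|a_{jm}|\}$. Integrating (7) over $[-1,1]$ yields
$$
2Q\ge\mathbb E\big[\mathbf 1\{0\le f\le1\}\min_jD_j\big]\ge\rho\,\mathbb P(0\le f\le1)-Q.\qquad\square
$$

The second lemma avoids a union bound over pairs of arms. Its proof attaches an exponential-weights potential (Littlestone and Warmuth, 1994) to each arm.

**Lemma 6.** *Let $d_1,\dots,d_n$ be pseudometrics on $[K]$ with values in $[0,1]$, and let $r\ge1$. Put $\rho_m=\sum_{s\le m}d_s$ and $Z_m(i)=\sum_ke^{-\rho_m(i,k)/r}$. There are sets $\mathcal C_1,\dots,\mathcal C_n\subseteq[K]$ with $\sum_m|\mathcal C_m|\le50rK\ln K$ and the following property. Suppose $0\le s<m$ and $Z_{m-1}(k)\ge0.99Z_s(k)$ for all $k$. Then $\mathcal C_m$ meets every pair $\{i,j\}$ with $\rho_s(i,j)\le r$ and $d_m(i,j)>1/2$.*

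*Proof.* Define
$$
\nu_m^i(k)=\frac{e^{-\rho_m(i,k)/r}}{Z_m(i)},\qquad \phi_m(i)=\sum_k\nu_{m-1}^i(k)d_m(i,k),\qquad \mathcal C_m=\{i:\phi_m(i)\ge1/25\}.
$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $Z_m(i)/Z_{m-1}(i)\le1-\phi_m(i)/(2r)$. Also $Z_0(i)=K$ and $Z_n(i)\ge1$. Hence $\sum_m\phi_m(i)\le2r\ln K$, which gives the size bound.

For the covering property, put $\phi'(i)=\sum_k\nu_s^i(k)d_m(i,k)$. The hypothesis on $Z$ gives $\nu_s^i\ge0.99\nu_{m-1}^i$ pointwise, so $\phi'\le\phi_m+0.01$. If $\rho_s(i,j)\le r$, the triangle inequality gives $\nu_s^i\le e^2\nu_s^j$. Therefore
$$
\tfrac12<d_m(i,j)\le\sum_k\nu_s^i(k)\big(d_m(i,k)+d_m(j,k)\big)\le\phi'(i)+e^2\phi'(j).
$$
One of $\phi'(i)$ and $\phi'(j)$ exceeds $1/17$, and the corresponding arm lies in $\mathcal C_m$. $\square$

We now prove the theorem. Write $\Lambda_\eta=\ln(K\lambda T/\eta)$. If $b>L/8$, then $\theta\ge1/4$ and the claim is trivial. Otherwise $bH(b)\ge\lambda$, and so
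$$
H(a)\ge a\lambda/b^2\qquad(a\ge b).\tag{8}
$$
Condition on the arrival counts, which fixes the means. By (5), we may assume that all arrival counts are at most $B$, at an additive cost of at most $1$.

**Step 1: moves and helpers.** Pass from $\mathcal M_{t-1}$ to $\mathcal M_t$ by updating the agents one at a time, in order of index. Call each insertion or removal a *move*. When $m$ moves in round $t$, its predecessors have their round-$t$ status and its successors have their round-$(t-1)$ status. Let $V$ be the vector of summed means over the current set, and call its smallest maximizer the *leader*. Every switch requires a move that changes the leader.

Split time into epochs of $\tau=\lfloor L/4\rfloor\ge b$ rounds. Fix an epoch and consider the agents that arrive in it. To a move of such an agent $m$ in round $t$, we assign *helpers* from the same epoch.

- If $t-t_m\le2\tau$, the move is *early*. Its helpers are the predecessors $m'$ with $t_{m'}\le t-b$.
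- Otherwise the move is *late*, and $t-t_m=\ell_m$. Its helpers are all successors of $m$ in the epoch.

Given $\ell_m$, the helper set is fixed. The indicators that the helpers are present are independent of each other and of the other agents. We bound the corresponding quantity $W$ of Lemma 5.

For an early move, a helper is present with probability $\pi=e^{-H(a)}$, where $a=t-t_{m'}\in[b,3\tau)$. As $H(a)<1$, we have $\pi(1-\pi)\ge H(a)/5$. By (8), $W\le5(B/\lambda)b^2(1+\ln L)$.

For a late move, let $G(x)=\mathbb P(\ell\ge x)$. A helper is present with probability $\mathbb P(\ell>a)$, where $a=t-1-t_{m'}\in[\tau,\ell_m-1]$. This probability is at least $G(\ell_m)$, and its complement is at least $H(\tau)/2$. There are at most $B\tau$ helpers, so (8) gives $W\le2(B/\lambda)b^2/G(\ell_m)$.

In both cases,
$$
\sqrt W\le Cb\Lambda_\eta\,G(\ell_m)^{-1/2},\qquad \mathbb E\,G(\ell_m)^{-1/2}\le2.\tag{9}
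$$
The second inequality holds because $\mathbb P(G(\ell)\le x)\le x$.

**Step 2: covers and exceptional rounds.** Let $u$ range over the powers of two in $[\eta,1]$, and $r$ over those in $[1,2BL]$. There are at most $C\Lambda_\eta^2$ pairs $(u,r)$. For each pair, apply Lemma 6 to the pseudometrics
$$
d_m^u(i,j)=\min\{1,|\mu_m^i-\mu_m^j|/u\}
$$
of the epoch's agents. Use the order of arrival for early moves and the reverse order for late moves. In either case, the helpers form an initial segment that precedes $m$. The resulting sets $\mathcal C_m^{u,r}$ do not depend on lifetimes.

Let $n(t)$ count the epoch's arrivals up to round $t$. Call round $t$ *exceptional* if, in the order of arrival,
$$
Z_{n(t)}(i)<0.99\,Z_{n(t-b)}(i)\quad\text{for some }(u,r,i).
$$
For each triple, the nonnegative terms $\ln(Z_{n(t-b)}(i)/Z_{n(t)}(i))$ sum over $t$ to at most $b\ln K$. Hence the epoch has at most $CKb\Lambda_\eta^3$ exceptional rounds.

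For a move in any other round, the hypothesis on $Z$ in Lemma 6 holds with $s$ equal to the number of helpers. If the move is late, or if $t_m\le t-b$, this is immediate because every agent preceding $m$ in the relevant order is a helper. Otherwise $s=n(t-b)$, at most $n(t)$ agents precede $m$, and $Z$ is nonincreasing.

**Step 3: counting the remaining moves.** Suppose a move of $m$ in a non-exceptional round changes the leader between arms $i$ and $j$. The tie-breaking rule forces $\mu_m^i\ne\mu_m^j$, so $|\mu_m^i-\mu_m^j|\in(u/2,u]$ for some $u$. Let $\rho^u$ be the sum of $d^u$ over the helpers, and let $r$ be the smallest level with $\rho^u(i,j)\le r$.

By Lemma 6, one of the two arms, say $i$, lies in $\mathcal C_m^{u,r}$. Immediately before or immediately after the move, $i$ is the leader and is ahead of $j$ by at most $u$. If $r>1$, then at that moment
$$
0\le\min_{k:\ \rho^u(i,k)>r/2}\frac{V(i)-V(k)}u\le1.\tag{10}
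$$

Fix the move and the triple $(u,r,i)$. Condition on $\ell_m$ and on the lifetimes of all non-helpers. Lemma 5 applies to (10), at each of the two moments, with $\rho=r/2$. By (9), the probability that the move changes the leader in the way just described is at most $Cb\Lambda_\eta^{3/2}/r$. This bound is trivial for $r=1$.

Each agent moves at most twice. Summing over both orders, the expected number of these leader changes is at most
$$
\sum_{u,r}C\,rK\ln K\cdot\frac{b\Lambda_\eta^{3/2}}r\le CKb\Lambda_\eta^{9/2}.
$$
Each exceptional round contributes at most one switch. There are at most $CT/L$ epochs, so the expected number of switches is at most $C\Lambda_\eta^5TKb/L$. It is also at most $T$. $\square$

#### A.3.2 Proof of Theorem 2

We have $\mathbb ER_T=\mathbb E\sum_t\langle p_t,g_t\rangle$. Moreover, $g_t(i)\le BT$ and $|g_{t+1}(i)-g_t(i)|\le2B$.

**Step 1: confidence.** Fix $(t,k,i)$ and abbreviate $Y=Y_{t,k}(i)$, $n=n_{t,k}(i)$ and $N=B2^k$. Let $v=\sum_{m\in\mathcal G_{t,k}}\mu_m^i\le N$.

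For $X\in[0,1]$ and $|\alpha|\le1$, we have $\mathbb Ee^{\alpha X}\le\exp((\alpha+\alpha^2)\mathbb EX)$. The group $\mathcal G_{t,k}$ is deterministic. Applying this inequality conditionally, round by round, gives
$$
\mathbb E\exp\big(\alpha(Y-nv)-\alpha^2nv\big)\le1.
$$
Thus, outside an event of probability $4KBT^3e^{-\iota}$, we have $|Y-nv|\le\alpha nN+\iota/\alpha$ for all $(t,k,i)$ and all powers of two $\alpha\in[1/(2BT),1]$. The excluded event contributes at most $1$ to the regret.

If $nN\ge\iota$, take the largest such $\alpha$ not exceeding $\sqrt{\iota/(nN)}$. This gives
$$
|\min\{Y/n,N\}-v|\le3\sqrt{N\iota/n}.
$$
If $nN<\iota$, the same bound holds because its right side exceeds $N$. From now on we may therefore assume
$$
V_t(i)\le U_t(i)\le V_t(i)+2w_t(i)\qquad\text{for all }t,i.\tag{11}
$$

**Step 2: total width.** Always $p_t(i)\ge\varepsilon/K\ge e^{-\iota}$. Fix $k$ and split the rounds $2^k,\dots,T$ into at most $T/2^k$ blocks of length at most $2^k$. Within a block, $n_{t,k}(i)$ is at least the running sum of $p_s(i)$ up to and including $s=t$. The sum of $p_t(i)/n_{t,k}(i)$ over the block is thus at most $1+\ln(TK/\varepsilon)\le\iota$. By Cauchy–Schwarz,
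$$
\sum_{t,i}p_t(i)\sqrt{\frac{2^k}{n_{t,k}(i)}}\le\sqrt{T\sum_{t,i}\frac{2^kp_t(i)}{n_{t,k}(i)}}\le T\sqrt{K\iota}.
$$
There are at most $\iota$ values of $k$. With $\omega_t=(2\langle p_t,w_t\rangle+1)/B$, we obtain
$$
B\sum_t\omega_t\le7\iota^2T\sqrt{KB}.\tag{12}
$$

**Step 3: small gaps.** Let
$$
\gamma_t=\sum_ip_t(i)\min\{g_t(i)/B,1/2\},\qquad y_t=(V_t(j_t)-z_t)/B.
$$
By (11), $U_t(i)\le V_t(j_t)+1-g_t(i)+2w_t(i)$. Since $\psi$ is nondecreasing and 1-Lipschitz, (2) gives
$$
0\le\sum_ip_t(i)\,\psi\big(y_t-g_t(i)/B\big)+\omega_t.\tag{13}
$$

Suppose $\omega_t<1/2$. Then (13) forces $y_t>-1/2$, so $\psi(y_t-x)\le y_t-\min\{x,1/2\}$ for all $x\ge0$. Using (13) again gives $y_t\ge\gamma_t-\omega_t$, and $\gamma_t-\omega_t\in[-1/2,1/2]$. As $U_t(j_t)\ge V_t(j_t)$,
$$
\ln\frac{p_{t+1}(j_t)}{p_t(j_t)}\ge\ln(1-\varepsilon)+\ln(1+\gamma_t-\omega_t)\ge\frac{\gamma_t}2-2\omega_t-2\varepsilon.
$$
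If $\omega_t\ge1/2$, the logarithm is still at least $-\iota$. In both cases it is at least $\gamma_t/2-3\iota\omega_t-2\varepsilon$.

On each stretch where $j_t$ is constant, these logarithms sum to at most $\iota$. Hence
$$
\sum_t\gamma_t\le2\iota(\mathsf S+1)+6\iota\sum_t\omega_t+1.\tag{14}
$$

**Step 4: large gaps.** Define
$$
x_t=\big(V_t(i_t^\star)-z_t\big)_+/B,\qquad \chi_{t+1}(i)=\big(g_{t+1}(i)-B(x_t+3)\big)_+.
$$
If $q_t(i)>0$, then $U_t(i)>z_t-B$. By (11), $g_t(i)\le B(x_t+1)+2w_t(i)$, and so $\chi_{t+1}(i)\le2w_t(i)$. Since $q_t\le2p_t$,
$$
\langle p_{t+1},\chi_{t+1}\rangle\le4\langle p_t,w_t\rangle+\varepsilon BT\le2B\omega_t.\tag{15}
$$

By Markov's inequality, the arms with $g_{t+1}(i)\le B(x_t+3+5\omega_t)$ have $p_{t+1}$-mass at least $3/5$. If $x_{t+1}>x_t+4+5\omega_t$, all these arms would satisfy $U_{t+1}(i)\ge z_{t+1}+B$, contradicting (2). Thus
$$
x_{t+1}\le x_t+4+5\omega_t.\tag{16}
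$$

Let $h=\lceil2\iota\rceil$. We claim that for each $t$ there is a round $s\in(t-h,t]$ with $x_s\le2h$. For $t<h$, take $s=1$, where $z_1\ge0$ gives $x_1\le1$.

For $t\ge h$, note that every round $s$ with $U_s(i_t^\star)\ge z_s+B$ multiplies the probability of $i_t^\star$ by at least $7/4$. This cannot happen $h$ times in a row, because $(7/4)^h>e^\iota$. So some $s\in(t-h,t]$ has $V_s(i_t^\star)<z_s+B$. Then $Bx_s\le g_s(i_t^\star)+B\le2hB$, proving the claim.

With (16), we obtain $x_t\le6h+5\Omega_t$, where $\Omega_t$ is the sum of $\omega_s$ over the rounds in $(t-h,t]$. Consequently,
$$
g_{t+1}(i)\le\min\{g_{t+1}(i),B(6h+3)\}+5B\Omega_t+\chi_{t+1}(i).
$$
By (15), $\langle p_{t+1},g_{t+1}\rangle\le B(12h+6)\gamma_{t+1}+7B\Omega_t$. The first round costs at most $B$, and $\sum_t\Omega_t\le h\sum_t\omega_t$. Summing over $t$ and applying (12) and (14) completes the proof. $\square$

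#### A.3.3 Proof of Theorem 3 and Theorem 1(b)

All entry estimates equal $1/2$. We describe a mean by its *offset* from $1/2$, and offsets that we do not specify are zero. Each construction is a prior over instances, so a lower bound on average is attained by some instance.

**Parts (a) and (c).** Let $\tau=\lfloor L/4\rfloor$ and $N=\lambda\tau$. Divide time into cycles, each consisting of three phases of $\tau$ rounds followed by $20L$ idle rounds. At least $cT/L$ cycles complete their phases within the horizon.

Call a cycle *typical* if both of the following hold.

- Each of its first two phases has at most $2N$ arrivals, at least $N/4$ of which stay through the third phase.
- At most $N/1000$ agents from the phases of earlier cycles are active at its start.

The number of agents from a phase who stay is Poisson with mean at least $N/e$. By Chebyshev's inequality, (4) and Markov's inequality, a cycle is typical with probability at least $1/2$ when $L_0$ is large.

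Each cycle receives an independent label. We condition on the schedule and on the other labels, and bound the regret in one typical cycle.

For (a), rewards are Bernoulli and the label $J$ is uniform on $[K]$. Agents arriving in the first phase have offset
$$
\Delta=\min\Big\{P,\tfrac1{16}\sqrt{K/(N\tau)}\Big\}\le\tfrac1{16}
$$
on arm $J$. Throughout the second phase, every other arm has gap at least $\Delta N/5$.

Let $\mathbb P_J$ be the law of the history through the second phase, and let $\mathbb P_0$ be that law with this cycle's offsets removed. The first-phase agents make at most $4N\tau$ pulls in this period. Also $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$. The chain rule gives
$$
\frac1K\sum_J\mathrm{KL}(\mathbb P_0\|\mathbb P_J)\le\frac{16N\tau\Delta^2}K\le\frac1{16}.
$$
By Pinsker's inequality, in each round of the second phase the expected fraction of agents on arm $J$ is at most $1/K+1/4\le3/4$. The cycle costs at least $\tau\Delta N/20$. Since $\Delta N=\min\{\lambda\tau P,\sqrt{K\lambda}/16\}$, part (a) follows.

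For (c), rewards are deterministic and $\alpha=P/64$. The label is null with probability $1/2$, and is otherwise uniform on $\{2,\dots,K\}$. First-phase agents have offset $\alpha$ on arm 1. Under label $J$, second-phase agents have offset $32\alpha$ on arm $J$.

Under the null label, every arm other than 1 has gap at least $\alpha N/5$ in the last two phases. Under label $J$, every arm other than $J$ has gap at least $5\alpha N$ in the third phase.

Fix the internal randomness of a coordinated policy. Let $\mathcal Q\subseteq\{2,\dots,K\}$ be the set of arms other than 1 that it plays in the last two phases under the null label. If $|\mathcal Q|\ge(K-1)/2$, the null label costs at least $(K-1)\alpha N/10$.

Otherwise, with probability at least $1/4$, the label is an arm outside $\mathcal Q$. The policy then acts and observes exactly as under the null label through the third phase. It pays at least $5\alpha N\tau\ge\alpha NK$. In both cases the cycle costs at least $cK\lambda LP$ in expectation, which proves (c).

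**Part (b) and Theorem 1(b).** Rewards are deterministic. Set
$$
\alpha=P/64,\qquad n=\lceil\lambda/2\rceil,\qquad\beta=2\lfloor(b-1)/80\rfloor,\qquad k_0=\min\{K-1,\lfloor L/\beta\rfloor\}.
$$
Since $b\ge\sqrt{L-1}$, a large $L_0$ makes $\beta$ exceed any fixed constant. Also $c\theta L\le k_0\beta\le L$.

A cycle now consists of $k_0$ bursts of $\beta$ rounds, followed by $\lceil L\ln(20\lambda L)\rceil$ idle rounds. Split each burst into pairs of consecutive rounds, and give each pair an independent uniform sign $\sigma$.

A pair is *usable* if both of its rounds have at least $n$ arrivals. A single round has that many with probability at least $1/2$. This follows by direct calculation for $\lambda\le4$ and from Cantelli's inequality otherwise. So each pair is usable with probability at least $1/4$.

In a usable pair of burst $k$, the first $n$ arrivals of each round are *special*. On arm $k$, they have offset $\sigma\alpha$ in the first round and $-\sigma\alpha$ in the second. All of them have offset $-32\alpha$ on every arm $i<k$.

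Fix the first round $t$ of a pair in burst $k$. Let $\alpha X(i)$ be the total offset on arm $i$ of the active agents who arrived before $t$. Let $N_i$ be the contribution to $X(i)$ of burst $i$ of the current cycle. We use three events.

1. *No special agent from an earlier cycle is active.* By (4), this fails with probability at most $0.1$.

2. *We have $|N_i|\le n/4$ for $i\in\{k-1,k\}$ with $i\ge1$.* Let $F(a)=\mathbb P(\ell\le a)$. Each usable pair of burst $i$ that precedes $t$ contributes $\sigma(D'-D)$, where $D\sim\mathrm{Bin}(n,F(a))$ and $D'\sim\mathrm{Bin}(n,F(a-1))$ are independent. Different pairs have different values of $a\le2\beta$. Hence
$$
\mathbb EN_i^2\le\beta nF(2\beta)+n^2F(2\beta)^2.
$$
Put $\delta=2\beta/(b-1)\le1/20$. Assumption 1 and the definition of $b$ give
$$
F(2\beta)\le\delta H(b-1)\le\delta\min\{1,\lambda/(b-1)\}.
$$
Thus $\mathbb EN_i^2\le2\delta^2n^2$, and the event fails with probability at most $0.16$.

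3. *If $k\ge3$, at least $n\beta/64$ special agents of burst $k-1$ are active.* Their number is a sum of $\beta/2$ independent variables in $[0,2n]$, and has mean at least $n\beta/(4e)$. By Chebyshev's inequality, the event fails with probability at most $C/\beta\le0.1$.

All three events hold with probability at least $1/2$. On their intersection,
$$
X(i)\le\frac{n\beta}2-32\cdot\frac{n\beta}{64}=0\quad(i\le k-2),\qquad X(k-1)\le\frac n4,\qquad|X(k)|\le\frac n4,
$$
and $X(i)=0$ for $i>k$, including $i=K$. The current pair is usable independently of these events. So all four conditions hold with probability at least $1/8$.

Suppose they hold. If the current sign is $+1$, arm $k$ is ahead of every other arm by at least $n\alpha/2$. If it is $-1$, arm $k$ is behind arm $K$ by at least $3n\alpha/4$. Every arm therefore has gap at least $n\alpha/2$ for one of the two signs.

The current sign is independent of the four conditions, of the actions in round $t$, and of $i_{t-1}^\star$, taken jointly. Round $t$ thus has expected regret at least $n\alpha/32$. If $t\ge2$, it also has a switch with probability at least $1/16$.

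Each cycle contains $k_0\beta/2\ge c\theta L$ such rounds. At least $cT/(L\ln(\lambda L))$ cycles complete their bursts within the horizon. This proves (b), and taking $P=1$ proves Theorem 1(b). $\square$

#### A.3.4 Proof of Theorem 4

The lower bound follows from Theorem 3(a) and (b).

For the upper bound, first consider playing the arm with the largest sum of entry estimates. Its gap is at most $2PM_t$, so (4) gives $\mathfrak R(P)\le4\lambda LPT$.

Next, run the policy of Section 3 with $B$ as in Appendix A.2. The regret is at most $T$ times the total number of arrivals, and that number has second moment at most $2(\lambda T)^2$. By (5) and Cauchy–Schwarz, schedules with a count above $B$ contribute at most $1$.

For the analysis, round every mean down to a multiple of $\eta=1/(BT)$. Let $j_t$ be the smallest optimal arm for the rounded means. On the remaining schedules, $g_t(j_t)\le M_t\eta\le1$. By Theorem 1(a), the expected number of changes of $(j_t)$ is at most $C\Lambda^5\theta T$.

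Apply Theorem 2 conditionally on the schedule. Since $\iota\le C\Lambda$, $B\le C\lambda\Lambda$ and $\theta T\ge1$, we obtain
$$
\mathbb ER_T\le C\Lambda^8\,T\big(\sqrt{K\lambda}+\theta\lambda\big).
$$
Choosing the policy with the smaller guarantee completes the proof. $\square$
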